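\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\title{Exact Spectral Ranges for Subspace Enhanced Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be symmetric positive definite. We study the deflation, coarse correction and adapted deflation preconditioners when two errors occur together: the $r$-dimensional coarse space makes an angle of at most $\theta<\pi/2$ with the eigenspace of the $r$ smallest eigenvalues, and the projection matrix $E$ is replaced by a symmetric $H$ with $\alpha E\preceq H\preceq\beta E$, where $0<\alpha\le1\le\beta$. For every $A$ we determine the exact range of each eigenvalue of the preconditioned matrix for deflation, for coarse correction and, if $\alpha=1$, for adapted deflation. The endpoints are roots of explicit quadratics. If $\alpha<1$, adapted deflation can produce nonreal eigenvalues. When the $r$ smallest eigenvalues of $A$ are at most $1/2$, we find the extreme real parts, and a necessary and sufficient condition for all the resulting spectra to lie in the right half-plane. When they are at most $(1-\sin\theta)/2$, we determine the whole set of attainable eigenvalues.
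\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
Suppose that a Krylov subspace method is applied to
$$Ax=y,$$
where $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. A few small eigenvalues $\lambda_1,\dots,\lambda_r$, $1\le r<n$, can delay convergence. The usual remedy takes a full rank matrix $Z\in\mathbb{R}^{n\times r}$ whose range $\mathcal Z$, the coarse space, approximates $\mathcal V=\mathrm{span}\{v_1,\dots,v_r\}$, and forms the projection matrix
$$E=Z^TAZ.$$
With $H$ equal to $E$, or to an approximation that is cheaper to invert, the deflation, coarse correction and adapted deflation preconditioners \cite{NV,TNVE,Zhao} are
\begin{equation}\label{eq:prec}
\begin{aligned}
P_D&=I-AZH^{-1}Z^T,\\
P_C&=I+ZH^{-1}Z^T,\\
P_A&=I-AZH^{-1}Z^T+ZH^{-1}Z^T.
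\end{aligned}
\end{equation}

Zhao \cite{Zhao} bounded the preconditioned spectra in terms of the largest principal angle $\theta$ between $\mathcal Z$ and $\mathcal V$. For $H=E$ and $Z^TZ=I$, the main theorem of that paper places the nonzero eigenvalues of $P_DA$ in $[\lambda_{r+1}-\varepsilon_D,\lambda_n+\eta_D]$, where
\begin{equation}\label{eq:zhao}
\eta_D=\lambda_n(\sin\theta+\sin^2\theta),\qquad
\varepsilon_D=\eta_D+\|E^{-1}\|_2(\|E\|_2+\lambda_n)^2\tan^2\theta .
\end{equation}
Similar enclosures are given there for $P_CA$ and $P_AA$. The case $H\ne E$ is treated only for $\mathcal Z=\mathcal V$, and under the hypothesis that the eigenvalues are real.

More is known about deflation with $H=E$. Write $\mu_1\le\dots\le\mu_n$ for the eigenvalues of a preconditioned matrix with real spectrum. Kahl and Rittich \cite[Theorem 4.2]{KR} proved
\begin{equation}\label{eq:KR}
\mu_{r+1}(P_DA)\ge\big(\lambda_{r+1}^{-1/2}+\lambda_1^{-1/2}\sin\theta\big)^{-2}.
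\end{equation}
The nonzero eigenvalues of $P_DA$ are the reciprocals of the Ritz values of $A^{-1}$ on $\mathcal Z^\perp$ \cite[Lemma 3.2]{KR}. Hence Knyazev's Rayleigh--Ritz bound \cite{Kn}, \cite[(2.6)]{KA}, applied to $-A^{-1}$, gives the stronger estimate
\begin{equation}\label{eq:Kn}
\Big(\frac{\sin^2\theta}{\lambda_1}+\frac{\cos^2\theta}{\lambda_{r+k}}\Big)^{-1}\le\mu_{r+k}(P_DA)\le\lambda_{r+k},
\end{equation}
and the majorization bounds of \cite{KA} transfer in the same way. This route does not cover $P_C$ or $H\ne E$. Perturbation expansions for related preconditioners are given in \cite{GG,DGMO}. Inexact coarse solves are analyzed in \cite{Notay,XZ,Nataf} through the constants of two-grid and Schwarz theory, rather than through $\theta$.

In this paper both errors are present at once, and we ask for the exact worst case for a given $A$. Fix $0<\theta<\pi/2$ and $0<\alpha\le1\le\beta$. We call $(Z,H)$ \emph{admissible} if the largest principal angle between $\mathcal Z$ and $\mathcal V$ is at most $\theta$, $H$ is symmetric, and
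$$\alpha E\preceq H\preceq\beta E.$$
Our main result, Theorem \ref{th:main}, gives the exact range of every $\mu_k$ over the admissible pairs for $P_D$, for $P_C$, and for $P_A$ with $\alpha=1$. No bound that uses only $A,r,\theta,\alpha,\beta$ can be better. The extremes occur when some of the vectors $v_i$, $i\le r$, are tilted towards distinct vectors $v_j$, $j>r$. Such coarse spaces have served as examples in \cite{KR,CV}; we prove that they are extremal.

For $P_A$ with $\alpha<1$ the spectrum need not be real. We determine all attainable real eigenvalues, the extreme real parts if $\lambda_r\le1/2$, and all attainable nonreal eigenvalues if $2\lambda_r\le1-\sin\theta$. It turns out that the insensitivity of $P_A$ to errors in $E$, shown in \cite{Zhao} for $\mathcal Z=\mathcal V$, can be lost at very small angles.

Section 2 establishes the ranges of the individual eigenvalues. Section 3 deals with the possibly nonreal spectra caused by an inexact inverse. Section 4 evaluates the formulas for a test matrix.

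\section{Spectrum for an approximate coarse space}
We first reduce the eigenvalue problem to an $r\times r$ matrix, and then optimize the inertia of that matrix over the admissible pairs. Put $\tau=\tan\theta$, $\delta=1-\alpha$, $V=(v_1,\dots,v_r)$ and $V_\perp=(v_{r+1},\dots,v_n)$. A change of basis $(Z,H)\mapsto(ZC,C^THC)$ affects neither admissibility nor (\ref{eq:prec}). By the standard description of principal angles through their tangents \cite{ZK}, we may therefore let $Z$ run over the matrices
\begin{equation}\label{eq:graph}
Z=V+V_\perp T,\qquad\|T\|_2\le\tau .
\end{equation}
The columns of $T$ are indexed by $i\le r$ and its rows by $j>r$. The numbers of positive and negative eigenvalues of a symmetric matrix are denoted by $n_+$ and $n_-$.

All three preconditioners have the form
$$P=I+f(A)ZH^{-1}Z^T,\qquad f(t)=\nu-\epsilon t,$$
with $(\nu,\epsilon)=(0,1)$, $(1,0)$, $(1,1)$ for $P_D$, $P_C$, $P_A$ respectively. For $t$ not an eigenvalue of $A$ and $h>0$, define
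\begin{align*}
S(t)&=H+Z^TAf(A)(A-tI)^{-1}Z,\\
g_{t,h}(\lambda)&=h\lambda+\frac{\lambda f(\lambda)}{\lambda-t}=(h-\epsilon)\lambda+\frac{\lambda f(t)}{\lambda-t}.
\end{align*}
Thus $S(t)=Z^Tg_{t,h}(A)Z$ when $H=hE$. For $0<a\le b$ and $0\le\varphi\le\theta$, let
\begin{align}
\omega_\varphi(a,b)&=\Big(\frac{\sin^2\varphi}{a}+\frac{\cos^2\varphi}{b}\Big)^{-1},\nonumber\\
q(t)=q(t;a,b,\varphi,h)&=(h-\epsilon)(t-a)(t-b)+f(t)\big(\omega_\varphi(a,b)-t\big),\label{eq:q}
\end{align}
and abbreviate $\omega=\omega_\theta$. The mean $\omega_\varphi(a,b)$ lies in $[a,b]$. It is nondecreasing and concave in each of $a$ and $b$, and nonincreasing in $\varphi$. The quadratic $q$ has leading coefficient $h$. For $\varphi=0$ its roots are $b$ and
$$\hat a=a+f(a)/h.$$
Since $ab(1+\tan^2\varphi)=(a+b\tan^2\varphi)\,\omega_\varphi(a,b)$, we have
\begin{equation}\label{eq:gq}
g_{t,h}(a)+\tan^2\varphi\;g_{t,h}(b)=\frac{(a+b\tan^2\varphi)\,q(t)}{(a-t)(b-t)}.
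\end{equation}

\begin{lemma}\label{le:det}
If $t\in\mathbb C$ is not an eigenvalue of $A$, then
\begin{equation}\label{eq:det}
\det(PA-tI)=\det(A-tI)\det S(t)/\det H .
\end{equation}
Suppose moreover that $H=hE$, that each row and each column of $T$ has at most one nonzero entry, and that these entries equal $\tan\varphi$. Call $i$ and $j$ coupled if $T_{ji}\neq0$. Then the spectrum of $PA$ consists of the two roots of $q(\cdot\,;\lambda_i,\lambda_j,\varphi,h)$ for each coupled $(i,j)$, of $\hat\lambda_i$ for each uncoupled $i\le r$, and of $\lambda_j$ for each uncoupled $j>r$.
\end{lemma}
\begin{proof}
Factor $A-tI$ out of $PA-tI=(A-tI)+f(A)ZH^{-1}Z^TA$ and use $\det(I+XY)=\det(I+YX)$. This gives (\ref{eq:det}). In the special case $S(t)$ is diagonal. Its $i$th entry is (\ref{eq:gq}) with $(a,b)=(\lambda_i,\lambda_j)$ if $i$ is coupled to $j$, and is $h\lambda_i(\hat\lambda_i-t)/(\lambda_i-t)$ otherwise. Substituting these entries into (\ref{eq:det}) gives the spectrum.
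\end{proof}

A pair $(Z,H)$ of this special form with $\varphi=\theta$ and $h\in\{\alpha,\beta\}$ will be called a \emph{matching}; we allow $T=0$. There are finitely many matchings, and all are admissible.

The next lemma uses the classical device of counting the eigenvalues of a low rank modification by inertia \cite{AG}. It rests on Haynsworth's formula \cite{Hay}: the inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal block and of its Schur complement. Let $\ell(t)$ be the number of eigenvalues of $A$ below $t$. Put $e(t)=1$ for $P_D$, $e(t)=-1$ for $P_C$, and $e(t)=\mathrm{sign}(t-1)$ for $P_A$.

\begin{lemma}\label{le:count}
Let $P$ be $P_D$, $P_C$, or $P_A$ with $\alpha=1$, and let $(Z,H)$ be admissible. Then $PA$ has real spectrum. If $t\ne1$ is real and is an eigenvalue of neither $A$ nor $PA$, the number of eigenvalues of $PA$ below $t$ is
$$N(t)=\ell(t)+e(t)\,n_-(S(t)).$$
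\end{lemma}
\begin{proof}
The matrix $P_DA$ is symmetric, and the two Schur complements of
$$\begin{pmatrix}A-tI&AZ\\Z^TA&H\end{pmatrix}$$
are $P_DA-tI$ and $S(t)$. Since $H$ is SPD, Haynsworth's formula gives the claim for $P_D$.

For the other two preconditioners put $D=H-\epsilon E$, and assume first that $D$ is SPD. Let $B=A^{1/2}Z$, $R=BD^{-1}B^T$ and
$$L(t)=A-tI+f(t)R=(A+\nu R)-t(I+\epsilon R).$$
Since $S(t)=D+f(t)B^T(A-tI)^{-1}B$, we have $\det L(t)=\det(A-tI)\det S(t)/\det D$. By (\ref{eq:det}), the eigenvalues of $PA$ are those of the symmetric pencil $L$, with multiplicities. As $I+\epsilon R$ is SPD, they are real and $N(t)=n_-(L(t))$. The two Schur complements of
$$\begin{pmatrix}A-tI&B\\B^T&-D/f(t)\end{pmatrix}$$
are $L(t)$ and $-S(t)/f(t)$. Hence $N+r=\ell+n_+(S)$ if $f(t)>0$, and $N=\ell+n_-(S)$ if $f(t)<0$. This is the claim, because $S(t)$ is nonsingular.

If $D$ is only semidefinite, replace $H$ by $H+\eta E$ and let $\eta\downarrow0$. The eigenvalues depend continuously on $\eta$, and both sides of the formula are constant for small $\eta\ge0$.
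\end{proof}

For a real function $g$ on the spectrum of $A$, define
\begin{equation}\label{eq:J}
J(g)=\min_{s\ge0}\Big(\#\{i\le r:\ g(\lambda_i)+\tau^2s>0\}+\#\{j>r:\ g(\lambda_j)>s\}\Big).
\end{equation}
This integer can be computed by sorting. The following lemma combines a multiplier argument, as in the S-procedure, with a min--max argument of the type of K\"onig's matching theorem.

\begin{lemma}\label{le:match}
The maximum of $n_+(Z^Tg(A)Z)$ over the matrices (\ref{eq:graph}) is $J(g)$. It is attained by the coarse space of a matching.
\end{lemma}
\begin{proof}
Let $G_1=V^Tg(A)V$ and $G_2=V_\perp^Tg(A)V_\perp$. For every $s\ge0$,
$$Z^Tg(A)Z=G_1+T^TG_2T\preceq(G_1+\tau^2sI)+T^T(G_2-sI)T.$$
Since $n_+$ is monotone and subadditive, and $n_+(T^TXT)\le n_+(X)$, we obtain $n_+(Z^Tg(A)Z)\le J(g)$.

Write $J=J(g)$. A large $s$ shows that $J\le r$. Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the diagonal entries of $G_1$ and $G_2$. Suppose that $l\le J$ and $a_l\le0$, and take $s=-a_l/\tau^2$. The first set in (\ref{eq:J}) has at most $l-1$ elements, so the second has at least $J+1-l$. Thus $b_{J+1-l}$ exists and $a_l+\tau^2b_{J+1-l}>0$. For each such $l$, couple the index of $a_l$ with that of $b_{J+1-l}$. Then $Z^Tg(A)Z$ is diagonal with at least $J$ positive entries.
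\end{proof}

Call a real number $t\ne1$ \emph{regular} if it is not an eigenvalue of $A$, nor of $PA$ for any matching. Only finitely many numbers are excluded. For regular $t$, let $N^-(t)\le N^+(t)$ be the two integers
$$\ell(t)+e(t)J(-g_{t,\alpha})\qquad\text{and}\qquad\ell(t)+e(t)\big(r-J(g_{t,\beta})\big),$$
arranged in increasing order.

\begin{theorem}\label{th:main}
Let $P$ be $P_D$, $P_C$, or $P_A$ with $\alpha=1$, and let $1\le k\le n$. The values of $\mu_k(PA)$ over all admissible pairs form the interval $[\underline\mu_k,\overline\mu_k]$, where
$$\underline\mu_k=\inf\{t\text{ regular}:N^+(t)\ge k\},\qquad
\overline\mu_k=\inf\{t\text{ regular}:N^-(t)\ge k\}.$$
Both endpoints are attained by matchings. In particular, each is a root of some $q(\cdot\,;\lambda_i,\lambda_j,\varphi,h)$ with $i\le r<j$, $\varphi\in\{0,\theta\}$ and $h\in\{\alpha,\beta\}$.
\end{theorem}
\begin{proof}
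Take an admissible pair and a regular $t$ that is not an eigenvalue of $PA$. Then $S(t)$ is nonsingular and
$$Z^Tg_{t,\alpha}(A)Z\preceq S(t)\preceq Z^Tg_{t,\beta}(A)Z.$$
By Lemma \ref{le:match},
$$r-J(g_{t,\beta})\le n_-(S(t))\le J(-g_{t,\alpha}).$$
The same lemma shows that the left bound is attained by a matching with $h=\beta$, and the right bound by one with $h=\alpha$. By Lemma \ref{le:count}, $N^-(t)\le N(t)\le N^+(t)$, and $N^-(t)$ and $N^+(t)$ are the least and greatest values of $N(t)$ over the matchings.

It follows that $N^\pm$ are nondecreasing, and that $\underline\mu_k$ and $\overline\mu_k$ are the least and greatest values of $\mu_k$ over the matchings. For an arbitrary admissible pair, $\mu_k=\inf\{t:N(t)\ge k\}$. Omitting finitely many $t$ changes none of these infima, so $\underline\mu_k\le\mu_k\le\overline\mu_k$.

Finally, $\mu_k$ is a continuous function of $(T,E^{-1/2}HE^{-1/2})$, which ranges over a convex set. Hence every intermediate value occurs. The last assertion follows from Lemma \ref{le:det}.
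\end{proof}

For deflation with an exact inverse, the endpoints have a closed form.

\begin{corollary}\label{co:exact}
Let $H=E$. Then $P_DA$ has $r$ zero eigenvalues, and for $1\le k\le n-r$ the range of $\mu_{r+k}(P_DA)$ is
\begin{equation}\label{eq:exact}
\Big[\max\Big\{\lambda_k,\ \max_{1\le i\le\min\{k,r\}}\omega(\lambda_i,\lambda_{r+k+1-i})\Big\},\ \ \lambda_{r+k}\Big].
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main} with $\alpha=\beta=1$, so that $q(t)=t(t-\omega)$ for a coupled pair. A matching gives $r$ zero eigenvalues and one positive eigenvalue $t_j$ for each $j>r$. Here $t_j=\omega(\lambda_i,\lambda_j)\in[\lambda_i,\lambda_j]$ if $j$ is coupled to $i$, and $t_j=\lambda_j$ otherwise. Thus $\mu_{r+k}\le\lambda_{r+k}$, with equality for $T=0$. The $t_j$ are bounded below by eigenvalues of $A$ with distinct indices, so $\mu_{r+k}\ge\lambda_k$.

Fix $i\le\min\{k,r\}$. If $t_j<\omega(\lambda_i,\lambda_{r+k+1-i})$, then either $j<r+k+1-i$ or $j$ is coupled to an index less than $i$. There are at most $(k-i)+(i-1)=k-1$ such $j$, which proves the lower bound. To attain it, couple each $i\le\min\{k,r\}$ with $r+k+1-i$. Then none of $t_{r+1},\dots,t_{r+k}$ exceeds the left endpoint of (\ref{eq:exact}).
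\end{proof}

For $H=E$, the spectrum of $P_AA$ is that of $P_DA$ with the zeros replaced by ones \cite[Theorem 3.3]{TNVE}, so (\ref{eq:exact}) describes $P_A$ as well. The term $i=1$ is the known bound (\ref{eq:Kn}), which is thus already optimal for $k=1$. For larger $k$ the other terms are needed.

The enclosure with the constants (\ref{eq:zhao}) is a consequence. Indeed, the Rayleigh quotient of the first column of (\ref{eq:graph}) is at most $\lambda_1\cos^2\theta+\lambda_n\sin^2\theta$. So, with $E$ formed from an orthonormal basis,
\begin{equation}\label{eq:compare}
\lambda_{r+1}-\omega(\lambda_1,\lambda_{r+1})\le\frac{\lambda_n^2\sin^2\theta}{\lambda_1\cos^2\theta+\lambda_n\sin^2\theta}\le\|E^{-1}\|_2\lambda_n^2\sin^2\theta\le\varepsilon_D .
\end{equation}

We next find how accurate $\mathcal Z$ and $H$ must be to guarantee a prescribed lower bound.

\begin{corollary}\label{co:tol}
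Let $\lambda_1<t<\lambda_{r+1}$, and consider one of the following cases:
\begin{itemize}
\item $\mu=\mu_{r+1}(P_DA)$ and $\gamma=\delta/t$;
\item $\mu=\mu_1(P_CA)$ and $\gamma=\beta$;
\item $\mu=\mu_1(P_AA)$ and $\gamma=(\beta-1)/(1-t)$, where $\alpha=1$ and $t<1$.
\end{itemize}
Then $\mu\ge t$ for all admissible pairs if and only if
\begin{equation}\label{eq:tol}
\omega(\lambda_1,b)\ge t+\gamma(t-\lambda_1)(b-t)\qquad\text{for }b=\lambda_{r+1}\text{ and }b=\lambda_n .
\end{equation}
\end{corollary}
\begin{proof}
By Theorem \ref{th:main} it suffices to consider matchings. Let $a=\lambda_i$ and $b=\lambda_j$ with $i\le r<j$.

Since $P_DA$ is monotone in $H$, in the first case we may take $h=\alpha$. Then $q(0)=-\delta ab\le0$ and $\hat a\le0$, so every $i\le r$ accounts for a nonpositive eigenvalue. Hence $\mu\ge t$ exactly when $q(t)\le0$ for each coupled pair.

In the other two cases the larger root of $q$ exceeds $t$. This is because $q(b)\le0$ if $f(b)\ge0$, while $q(\max\{a,1\})\le0$ for $P_A$ with $b>1$. So both roots are at least $t$ exactly when $q(t)\ge0$, that is, when
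$$\omega_\varphi(a,b)-t\ge\frac{h-\epsilon}{f(t)}(t-a)(b-t).$$
This always holds if $a\ge t$. Otherwise it is most restrictive for $\varphi=\theta$ and $h=\beta$. The eigenvalues of uncoupled indices are covered by $\varphi=0$.

In all three cases the condition is that $\omega(a,b)-t-\gamma(t-a)(b-t)\ge0$ for all $i\le r<j$. This expression is increasing in $a$ and concave in $b$, which gives (\ref{eq:tol}).
\end{proof}

If $\gamma=0$, condition (\ref{eq:tol}) reduces to $\omega(\lambda_1,\lambda_{r+1})\ge t$ and does not involve $\lambda_n$. If $\gamma>0$, it forces
$$\sin^2\theta\le\frac{\lambda_1}{t+\gamma(t-\lambda_1)(\lambda_n-t)}.$$
Thus coarse correction needs a much more accurate coarse space than exact deflation when $\lambda_n$ is large. An inexact inverse imposes the same kind of requirement on $P_D$ and $P_A$.

\section{Inexact inverse of the projection matrix and nonreal eigenvalues}
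Theorem \ref{th:main} leaves out $P_A$ with $\alpha<1$, where the eigenvalues may be nonreal and cannot be ordered. In this section we describe the set of all attainable eigenvalues instead. Its intersection with the real axis can be found without any restriction.

\begin{theorem}\label{th:real}
Let $P$ be $P_D$, $P_C$ or $P_A$. A real number is an eigenvalue of $PA$ for some admissible pair if and only if it is a root of $q(\cdot\,;\lambda_i,\lambda_j,\varphi,h)$ for some $i\le r<j$, $\varphi\in[0,\theta]$ and $h\in[\alpha,\beta]$.
\end{theorem}
\begin{proof}
Every such root is attained, by Lemma \ref{le:det}. Let $t$ be real and not such a root. Taking $\varphi=0$ shows that $t\ne\lambda_j$ for $j>r$ and $t\ne\hat\lambda_i$ for $i\le r$. Suppose that $PAx=tx$ with a real $x\ne0$, and put $u=H^{-1}Z^TAx$. Then
\begin{equation}\label{eq:eig}
(A-tI)x=-f(A)Zu .
\end{equation}
If $u=0$, then $x\in\ker(A-tI)\subseteq\mathcal V$ and $Hu=tV^Tx\ne0$, which is absurd. So $u\ne0$. If $\lambda_i=t$, then $f(\lambda_i)\ne0$ because $\hat\lambda_i\ne t$, and (\ref{eq:eig}) gives $u_i=0$. Thus $u$ is supported on $K=\{i\le r:\lambda_i\ne t\}$.

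Let $S$ be $S(t)$ with the pseudoinverse of $A-tI$ in place of the inverse. If $w$ is supported on $K$, then $Zw$ is orthogonal to $\ker(A-tI)$. Hence $w^THu=(Zw)^TAx$ and (\ref{eq:eig}) yield $w^TSu=0$.

For $i\in K$ and $j>r$, the number $g_{t,h}(\lambda_i)+\tan^2\varphi\,g_{t,h}(\lambda_j)$ never vanishes, by (\ref{eq:gq}). Its sign is therefore independent of $\varphi$ and $h$. Taking $\varphi=0$ shows that it is also independent of $j$. Split $K$ according to this sign, and write $u=u_++u_-$ correspondingly. With $c=\min\{0,\min_{j>r}g_{t,\alpha}(\lambda_j)\}$,
$$u_+^TSu_+\ge\sum_{i\in K}\big(g_{t,\alpha}(\lambda_i)+\tau^2c\big)(u_+)_i^2,$$
which is positive unless $u_+=0$. In the same way, $H\preceq\beta E$ gives $u_-^TSu_-<0$ unless $u_-=0$. Therefore
$$0=(u_+-u_-)^TSu=u_+^TSu_+-u_-^TSu_->0,$$
a contradiction.
\end{proof}

We turn to the nonreal eigenvalues of $P_AA$, assuming $\lambda_r<1$. A \emph{weighting} consists of two probability vectors, $(w_i)_{i\le r}$ and $(w_j)_{\lambda_j>1}$. It defines the average
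$$\langle F(a,b)\rangle=\sum_{i\le r}\ \sum_{\lambda_j>1}w_iw_jF(\lambda_i,\lambda_j).$$
For a fixed nonreal $t$, put $\psi(\lambda)=|\lambda-t|^2/(\lambda|\lambda-1|)$.

\begin{lemma}\label{le:nonreal}
Let $\lambda_r<1$ and $t\notin\mathbb R$. If $t$ is an eigenvalue of $P_AA$ for an admissible pair, then $\lambda_n>1$ and some weighting satisfies
\begin{align}
\alpha|t-1|^2\Big\langle\frac1{1-a}+\frac1{b-1}\Big\rangle&\le\delta\,\langle b-a\rangle,\label{eq:I}\\
\langle\psi(b)\rangle&\le\tau^2\langle\psi(a)\rangle.\label{eq:II}
\end{align}
Conversely, if a weighting with $w_1=1$ satisfies both inequalities, then $t$ is an eigenvalue of $P_AA$ for an admissible pair.
\end{lemma}
\begin{proof}
For $z=\sum_kz_kv_k\in\mathbb C^n$, put $p_k=\lambda_k|z_k|^2/|\lambda_k-t|^2$. Then
$$z^*g_{t,h}(A)z=\sum_kp_k\big[(h-1)|\lambda_k-t|^2+(1-t)(\lambda_k-1)+|t-1|^2\big].$$
Taking first imaginary and then real parts, we see that this vanishes if and only if
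\begin{equation}\label{eq:moments}
\sum_kp_k(\lambda_k-1)=0,\qquad h|t-1|^2\sum_kp_k=(1-h)\sum_kp_k(\lambda_k-1)^2 .
\end{equation}

If $t$ is an eigenvalue, then $S(t)u=0$ for some $u\ne0$. So (\ref{eq:moments}) holds with $z=Zu$ and $h=u^*Hu/u^*Eu\in[\alpha,\beta]$. By the second equation, the numbers $w_k=p_k|\lambda_k-1|$ are not all zero. By the first, we can scale $u$ so that they sum to one over $\lambda_k<1$ and also over $\lambda_k>1$. In particular $\lambda_n>1$. We have $(1-h)/h\le\delta/\alpha$, and $|z_k|^2=w_k\psi(\lambda_k)$ when $\lambda_k\ne1$. Hence (\ref{eq:moments}) and $\|T\|_2\le\tau$ give
\begin{align*}
\alpha|t-1|^2\sum_{\lambda_k\ne1}\frac{w_k}{|\lambda_k-1|}&\le\delta\sum_kw_k|\lambda_k-1|,\\
\sum_{\lambda_j>1}w_j\psi(\lambda_j)&\le\tau^2\sum_{i\le r}w_i\psi(\lambda_i).
\end{align*}
Move all weights $w_j$ with $j>r$ and $\lambda_j<1$ to the index $1$. Both inequalities persist, since $1-\lambda_1\ge1-\lambda_j$ and $\psi>0$, and they become (\ref{eq:I}) and (\ref{eq:II}).

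For the converse, take
$$z=\psi(\lambda_1)^{1/2}v_1+\sum_{\lambda_j>1}\big(w_j\psi(\lambda_j)\big)^{1/2}v_j,\qquad Z=(z/z_1,v_2,\dots,v_r).$$
By (\ref{eq:II}), $Z$ has the form (\ref{eq:graph}). The first equation in (\ref{eq:moments}) holds. The second defines a number $h\in(0,1)$, and $h\ge\alpha$ by (\ref{eq:I}). For $H=hE$, the matrix $S(t)$ is diagonal and its first entry is zero.
\end{proof}

\begin{theorem}\label{th:nonreal}
Let $2\lambda_r\le1-\sin\theta$. A nonreal $t$ is an eigenvalue of $P_AA$ for some admissible pair if and only if (\ref{eq:I}) and (\ref{eq:II}) hold for a weighting with $w_1=1$.
\end{theorem}
\begin{proof}
Let a weighting satisfy both inequalities. Moving all the weights $w_i$, $i\le r$, to the index $1$ preserves (\ref{eq:I}). By Lemma \ref{le:nonreal}, it remains to show that $\lambda_1$ maximizes $\psi$ on $\{\lambda_1,\dots,\lambda_r\}$.

Let $a$ be a maximizer and suppose that $\psi(a)>\psi(\lambda_1)$. On $(0,1)$ the function
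$$\psi(\lambda)=\frac{|t|^2}{\lambda}+\frac{|1-t|^2}{1-\lambda}-1$$
is convex. So $\psi'(a)>0$, that is, $(1-a)|t|<a|1-t|$. As $a<1/2$, this implies $\mathrm{Re}\,t<1/2$, and hence $\psi(b)>1$ for every $b>1$. Together with $|1-t|\le1+|t|$, it also implies
$$|1-t|<\frac{1-a}{1-2a},\qquad|a-t|=|a(1-t)-(1-a)t|<2a|1-t|.$$
Therefore $\psi(a)<4a(1-a)/(1-2a)^2=(1-2a)^{-2}-1\le\tau^{-2}$. This contradicts (\ref{eq:II}).
\end{proof}

Under its hypothesis, Theorem \ref{th:nonreal} decides whether a nonreal point is attainable by two linear inequalities on a probability vector. With Theorem \ref{th:real}, it determines the union of all the spectra.

The extreme real parts have a simpler description, in the spirit of the vertex tests of robust stability theory. Consider the box
$$\mathcal B=[\lambda_1,\lambda_r]\times[\lambda_{r+1},\lambda_n]\times[0,\theta]\times[\alpha,\beta]$$
of parameters $(a,b,\varphi,h)$. Let $m$ and $M$ be the least and greatest real parts of the roots of (\ref{eq:q}) at its vertices, of which there are at most sixteen.

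\begin{lemma}\label{le:vertex}
For each of the three preconditioners and every point of $\mathcal B$, the roots of $q$ have real parts in $[m,M]$.
\end{lemma}
\begin{proof}
Let $\xi$ be real. Both roots have real part greater than $\xi$ exactly when $q(\xi)>0$ and $q'(\xi)<0$. Both have real part less than $\xi$ exactly when $q(\xi)>0$ and $q'(\xi)>0$. Here
\begin{equation}\label{eq:qprime}
q'(\xi)=2h\xi-(h-\epsilon)(a+b)-\nu-\epsilon\,\omega_\varphi(a,b).
\end{equation}
If $\epsilon=1$, then $\hat\lambda_1-\nu=(\nu-\lambda_1)(1/h-1)$. Taking $h=\alpha$ and $h=\beta$ shows that $m\le\nu\le M$ in this case.

Let $\xi<m$. Then $f(\xi)>0$ for all three preconditioners. So $q(\xi)$ and $-q'(\xi)$ are concave in each of $a,b,h$ separately, and monotone in $\varphi$. Their minima over $\mathcal B$ are therefore taken at vertices, where they are positive.

Let $\xi>M$. For $P_C$ the same argument applies to $q(\xi)$ and $q'(\xi)$. For $P_D$ and $P_A$ we have $f(\xi)<0$, so $q(\xi)$ and $q'(\xi)$ are smallest at $\varphi=0$. There they are affine in each of $a,b,h$, and the minima are again taken at vertices.
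\end{proof}

\begin{theorem}\label{th:strip}
Let $P$ be $P_D$, $P_C$ or $P_A$. For $P_A$, assume that $\alpha=1$ or $\lambda_r\le1/2$. Then for every admissible pair, every eigenvalue $t$ of $PA$ satisfies
$$m\le\mathrm{Re}\,t\le M,$$
and each bound is attained by some admissible pair. Moreover, the nonreal eigenvalues of $P_AA$ satisfy $|t-1|^2\le(\delta/\alpha)(1-\lambda_1)(\lambda_n-1)$.
\end{theorem}
\begin{proof}
The bounds are attained by Lemma \ref{le:det}. They hold for real eigenvalues by Theorem \ref{th:real} and Lemma \ref{le:vertex}. In view of Lemma \ref{le:count}, it remains to consider a nonreal eigenvalue $t$ of $P_AA$ when $\lambda_r\le1/2$.

Put $\xi=\mathrm{Re}\,t$ and $\rho=|t-1|^2$, and take a weighting from Lemma \ref{le:nonreal}. Jensen's inequality gives
$$\Big\langle\frac1{1-a}+\frac1{b-1}\Big\rangle\ge\frac{\langle b-a\rangle}{\langle1-a\rangle\langle b-1\rangle},$$
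so (\ref{eq:I}) implies
\begin{equation}\label{eq:rho}
\rho\le\frac\delta\alpha\langle1-a\rangle\langle b-1\rangle\le\frac\delta\alpha(1-\lambda_1)(\lambda_n-1).
\end{equation}
The roots at the vertex $(\lambda_1,\lambda_n,0,\alpha)$ are $1+(\delta/\alpha)(1-\lambda_1)$ and $\lambda_n$. Hence $|t-1|\le M-1$, and $\xi\le M$.

Suppose that $\xi<m$. Below, $\omega$ stands for $\omega(a,b)$. Use
$$|\lambda-t|^2=(\lambda-1)^2+2(1-\xi)(\lambda-1)+\rho,\qquad\frac{\tau^2}a+\frac1b=\frac{1+\tau^2}\omega$$
to rewrite (\ref{eq:II}) as
\begin{equation}\label{eq:c}
(1+\tau^2)\Big\langle\frac{1+\omega-2\xi}{\omega}\Big\rangle\le c\rho,\qquad
c=\Big\langle\frac{\tau^2}{a(1-a)}-\frac1{b(b-1)}\Big\rangle .
\end{equation}
For $h=1$ and $\varphi=\theta$ the roots of $q$ are $1$ and $\omega$, and both exceed $\xi$ by Lemma \ref{le:vertex}. The left side of (\ref{eq:c}) is thus positive, and so $c>0$.

Chebyshev's sum inequality states that $\langle F\rangle\langle G\rangle\le\langle FG\rangle$ for functions of one variable that are monotone in the same sense, with the reverse inequality for opposite senses. On $(0,1/2]$ both $1-a$ and $1/(a(1-a))$ decrease. On $(1,\infty)$, $b-1$ increases and $1/(b(b-1))$ decreases. Hence
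$$\langle1-a\rangle\Big\langle\frac1{a(1-a)}\Big\rangle\le\Big\langle\frac1a\Big\rangle,\qquad
\langle b-1\rangle\Big\langle\frac1{b(b-1)}\Big\rangle\ge\Big\langle\frac1b\Big\rangle .$$
Multiply the first inequality of (\ref{eq:rho}) by $c$ and use these two bounds. We get
$$c\rho\le\frac\delta\alpha\Big\langle\tau^2\,\frac{b-1}a-\frac{1-a}b\Big\rangle
=\frac\delta\alpha(1+\tau^2)\Big\langle\frac{a+b-1-\omega}\omega\Big\rangle .$$
By (\ref{eq:c}), at least one pair $(a,b)=(\lambda_i,\lambda_j)$ satisfies
$$\alpha(1+\omega-2\xi)\le\delta(a+b-1-\omega).$$
By (\ref{eq:qprime}), this says that $q'(\xi;a,b,\theta,\alpha)\ge0$. That quadratic then has a root with real part at most $\xi<m$, contrary to Lemma \ref{le:vertex}.
\end{proof}

For $P_D$ and $P_C$ the bounds of Theorem \ref{th:strip} extend to nonsymmetric $H$, provided the symmetric part of $H^{-1}$ lies between $(\beta E)^{-1}$ and $(\alpha E)^{-1}$. Indeed, the real parts of the eigenvalues of a real matrix lie between the extreme eigenvalues of its symmetric part, and we may apply this fact to $P_DA$ and to $A^{1/2}P_CA^{1/2}$. For $P_A$ the theorem gives an exact stability threshold.

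\begin{corollary}\label{co:stable}
Let $\lambda_r\le1/2$. The spectrum of $P_AA$ lies in the open right half-plane for every admissible pair if and only if
$$1-\alpha<\delta_*=\min\Big\{\frac1{\lambda_r\cos^2\theta+\lambda_n\sin^2\theta},\ \ \frac{1+\omega(\lambda_1,\lambda_n)}{\lambda_1+\lambda_n}\Big\}.$$
\end{corollary}
\begin{proof}
By Theorem \ref{th:strip} the condition is $m>0$. This means that
$$q(0)=\omega_\varphi+(h-1)ab\qquad\text{and}\qquad-q'(0)=1+\omega_\varphi+(h-1)(a+b)$$
are positive at all vertices. Both are smallest for $h=\alpha$ and $\varphi=\theta$. The first is then positive exactly when $\delta(a\cos^2\theta+b\sin^2\theta)<1$, so the decisive vertex is $(a,b)=(\lambda_r,\lambda_n)$. The second, multiplied by $(a+\tau^2b)/b$, equals
$$\alpha a+\frac{a(1-\delta a)}b+\tau^2(1+\alpha a-\delta b).$$
This increases with $a\le1/2$ and decreases with $b$, so the decisive vertex is $(\lambda_1,\lambda_n)$.
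\end{proof}

As $\theta\to0$, $\delta_*$ tends to a number greater than one, so no condition on $\alpha$ remains. This agrees with the robustness found in \cite{Zhao} for the exact coarse space. On the other hand, with $\kappa=\lambda_n/\lambda_1$,
$$\delta_*\le\frac1{\lambda_n}+\frac1{\cos^2\theta+\kappa\sin^2\theta}.$$
The threshold is therefore small as soon as $\lambda_n$ and $\kappa\sin^2\theta$ are both large.

\section{Numerical example}
We evaluate the formulas for the diagonal test matrix of \cite[Section 4.1]{Zhao}, for which $r=7$, $\lambda_1=10^{-7}$, $\lambda_7=0.1$, $\lambda_8=1$ and $\lambda_n=209.1$. Table \ref{ta:values} uses the three smallest angles reported there. Its entries are values of the closed forms in (\ref{eq:KR}), (\ref{eq:exact}), Theorem \ref{th:strip} and Corollary \ref{co:stable}; no iterative solver was run.

\begin{table}[htbp]
\caption{Worst-case values for the diagonal matrix. The first three rows refer to $H=E$.}\label{ta:values}
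\centering\small
\begin{tabular}{|l|c|c|c|}\hline
$\sin\theta$ & 6.03e-02 & 6.05e-03 & 6.02e-04\\ \hline\hline
lower bound (\ref{eq:KR}) for $\mu_8(P_DA)$ & 2.72e-05 & 2.47e-03 & 1.19e-01\\ \hline
least $\mu_8(P_DA)$, and least $\mu_1(P_AA)$ & 2.75e-05 & 2.72e-03 & 2.16e-01\\ \hline
least $\mu_1(P_CA)$ & 2.30e-07 & 1.31e-05 & 1.31e-03\\ \hline
threshold $\delta_*$ for $P_A$ & 4.78e-03 & 4.80e-03 & 6.10e-03\\ \hline
\end{tabular}
\end{table}

By (\ref{eq:compare}), $\varepsilon_D>200$ at all three angles, so the lower bound $\lambda_8-\varepsilon_D$ is negative. The least eigenvalue for $P_C$ is smaller than that for $P_A$ by a factor of more than one hundred. This is consistent with the larger iteration counts of $P_C$ relative to $P_A$ reported in \cite{Zhao} at these angles, although the random coarse spaces used there need not be extremal.

To see the loss of stability, take $\sin\theta=6.02\cdot10^{-4}$, replace $v_1$ by $v_1\cos\theta+v_n\sin\theta$ in the coarse space, and let $H=0.99E$. Then $q(t)\approx0.99t^2+0.8154t+0.2756$, and $P_AA$ has eigenvalues close to $-0.41\pm0.33\,\mathrm i$. With either of the two errors alone, all its eigenvalues are real and greater than $0.2$.

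\section{Conclusion}
For a given SPD matrix, we found the exact range of every eigenvalue under simultaneous errors in the coarse space and in the projection matrix, for deflation, for coarse correction, and for adapted deflation with $H\succeq E$. For adapted deflation with general admissible $H$, we found the attainable real eigenvalues, the extreme real parts and the stability threshold when $\lambda_r\le1/2$, and the attainable nonreal eigenvalues when $2\lambda_r\le1-\sin\theta$. Both conditions on $\lambda_r$ can be met by scaling $A$ before the preconditioner is formed; we have not determined whether they can be dropped. Coarse spaces of dimension larger than $r$, and nonsymmetric $H$ in $P_A$, are not covered.

\end{document}
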